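\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}

\title{Which Soft Labels Are Effective, and What Are They Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher whose soft labels are far from the truth can still train an accurate student. We determine exactly which teachers can do so for every learnable hypothesis class, with no bound on the number of labels. Two conditions are necessary and sufficient. Different labels must produce uniformly distinguishable soft labels, and a single soft label must yield a list of bounded size that contains the truth with probability bounded away from zero. We then determine the value of an arbitrary teacher. It is a number $\kappa\in[0,1]$, defined from one label and one soft label. For $d$ at least of order $\log^2(2/\kappa)$, the worst-case sample complexity over classes of graph dimension $d$ is $\widetilde\Theta(d/(\kappa\varepsilon))$, where even the hidden factors do not depend on the number of labels. Thus one soft label is worth about $\kappa$ ground-truth labels. Both results allow unknown, instance-dependent bias. In particular, there is a teacher from which two soft labels almost always identify any label, but which cannot teach a certain class of dimension one to any positive accuracy.
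\end{abstract}

\section{Introduction}

Knowledge distillation, partial labels and privacy-preserving noise all replace the ground-truth label by a biased signal. Yuan, Xu, Shi, Geng and Rui \cite{yuan} observed that the bias can be large: teachers with accuracy below $30\%$ trained good students. To explain this, they considered the $k$ largest entries of the soft label. The \emph{unreliability degree} $\Delta$ is the probability that this set misses the truth. The \emph{ambiguity degree} $\gamma$ bounds the probability that it contains a given wrong label. They proposed $\Delta+\gamma<1$ as a sufficient condition for learnability.

This leaves open whether top-$k$ sets are essential or only convenient. It also gives no way to compare teachers whose knowledge is stored elsewhere in the soft label. The underlying question is:
\begin{center}
\fbox{\emph{Which teachers are effective, and how many of their soft labels replace one true label?}}
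\end{center}

For a fixed finite label set, effectiveness amounts to telling labels apart. That answer is misleading when labels are words, programs or other objects from a huge set. The student usually sees one soft label per instance, so it cannot identify a label by repeated observation. It has to combine partial information about the labels of different instances. We work out when, and how fast, this can be done. Our contributions are the following.
\begin{itemize}
\item We characterize the teachers that preserve the learnability of every class (Theorem~\ref{char}). A top-$k$ condition, with the set chosen by an arbitrary decoder, turns out to be \emph{necessary}.
\item We give the minimax sample complexity for every teacher, up to logarithmic factors that do not involve the number of labels (Theorem~\ref{main}). It is governed by a new indicator $\kappa$, which can be replaced neither by a pairwise divergence nor by ordinary mutual information.
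\item We evaluate $\kappa$ for partial labels, additive noise and incomplete data.
\end{itemize}

\section{Related Work}

\textbf{Soft Labels and Weak Supervision}
The ambiguity degree is due to Cour et al.\ \cite{cour}. Liu and Dietterich \cite{liu} used it to prove learnability from partial labels, and \cite{yuan} builds on their argument. Van Rooyen and Williamson \cite{rooyen} study known, reconstructible corruptions, and Gentile and Helmbold \cite{gentile} derive lower bounds for noisy examples from mutual information.

Two works are closest to ours. Wang, Ning and Roth \cite{wang} show that pairwise separation suffices for finitely many labels and a transition class of bounded complexity. Wu, Grama and Szpankowski \cite{wu} describe noise by one convex set of laws per label, a model that we adopt. They show that the pairwise Hellinger gap governs online learning in terms of $\log|\cH|$, and that a logarithm of the number of labels can be unavoidable for infinite classes. These results do not say which teachers incur a cost that grows with the number of labels, or how large it is.

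\textbf{Multiclass and List Learning}
With true labels, the graph dimension \cite{natarajan} governs uniform convergence and bounds the sample complexity of empirical risk minimization \cite{daniely}. The DS dimension characterizes learnability \cite{brukhim} and the optimal sample complexity \cite{pabbaraju}. Learning a list before learning a classifier is an idea of \cite{brukhim}; see also \cite{cohen}. Cascades of shrinking lists are used for bandit feedback in \cite{hanneke} and for subset queries in \cite{hutton}. Those two papers give class-by-class bounds for feedback chosen by the learner, up to polylogarithmic factors in the number of labels. We consider arbitrary passive feedback and the worst class of a given dimension. Our upper bound also ends with a cascade, and its main difficulty is to reach a list whose size is independent of the label set.

Section~\ref{method} presents the theory, and Section~\ref{wsl} applies it. The proofs of the theorems and lemmas are in the appendix.

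\section{Methodology}\label{method}

\subsection{Preliminary}

The label space $\Y$ is countable, with $2\le c=|\Y|\le\infty$. Instance spaces are arbitrary countable sets. Soft labels take values in a standard Borel space, and all their laws have densities with respect to one $\sigma$-finite measure. Logarithms and information are in base $2$, except where we write $\ln$.

A \emph{teacher family} $\K=(\K_y)_{y\in\Y}$ assigns to each label a nonempty convex set of laws of the soft label. Singletons describe a known channel, and larger sets describe unknown bias. Given $\cH\subseteq\Y^\X$, nature chooses a distribution on $\X$, a target $h^*\in\cH$, and a law $W_x\in\K_{h^*(x)}$ for every $x$. The student knows $\cH$ and $\K$. It receives $n$ independent pairs $(X_i,S_i)$ with $S_i\sim W_{X_i}$, and outputs any classifier $\hat h$, possibly at random. Put
\[
\Err_n(\cH,\K)=\inf_{\text{student}}\ \sup_{\text{nature}}\ \Pr\big(\hat h(X)\ne h^*(X)\big).
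\]
We call $\cH$ \emph{learnable from $\K$} if $\Err_n(\cH,\K)\to0$.

The \emph{graph dimension} of $\cH$ is the VC dimension of the sets $\{(x,h(x)):x\in\X\}$, $h\in\cH$. For $\Lambda\subseteq\Y$, let $[y]_\Lambda$ equal $y$ if $y\in\Lambda$, and a new symbol $*$ otherwise. If the graph dimension is at most $d$ and $|\Lambda_i|\le k$ for all $i$, Sauer's lemma gives
\begin{equation}\label{sauer}
\big|\{([h(x_i)]_{\Lambda_i})_{i\le n}:h\in\cH\}\big|\le(nk+1)^d .
\end{equation}

\subsection{Theoretical Analysis}

We first free the two indicators of \cite{yuan} from the ranking of the entries. Let $\Omega$ range over randomized maps from soft labels to sets of at most $k$ labels. The \emph{unreliability} and the \emph{overlap} of $\K$ are
\[
\Delta_k=\inf_\Omega\ \sup_{y,\ W\in\K_y}\ \Pr_{S\sim W}\big(y\notin\Omega(S)\big),
\qquad
\omega=\sup_{y\ne y'}\ \sup_{W\in\K_y,\ W'\in\K_{y'}}\int\min(W,W').
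\]

The third indicator measures the progress made with one soft label. A \emph{test} $T$ consists of a finitely supported prior $\pi$ on $\Y$ with $\max_y\pi(y)\le1/2$, and laws $W_y\in\K_y$. Draw $Y\sim\pi$ and $S\sim W_Y$, and let $q$ be the posterior of $Y$ given $S$. For $j\ge0$ put
\[
k_j=2^{2^j},\qquad B_j=\{y:\pi(y)>1/k_{j+1}\}.
\]
Thus $k_{j+1}=k_j^2$, and $B_j$ is the prior shortlist at scale $j$. The \emph{gain} at scale $j$ is
\[
g_j(T)=\frac{I([Y]_{B_j};S)}{\log k_j}+\Pr\big(Y\notin B_j,\ q(Y)\ge1/k_j\big).
\]
The first term rewards resolving ambiguity in the shortlist. The second rewards promoting the truth from outside the shortlist to high posterior probability. With $\mu$ ranging over finitely supported distributions on tests, define the \emph{exchange rate}
\begin{equation}\label{kappa}
\kappa=\kappa(\K)=\inf_\mu\ \sup_{j\ge0}\ \E_{T\sim\mu}\,g_j(T).
\end{equation}
No instances or hypotheses appear in this definition. A uniform prior on two labels shows that $\kappa\le1$.

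\begin{theorem}\label{char}
For every teacher family $\K$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every class that is learnable from ground-truth labels is learnable from $\K$.
\item[(b)] Every class of graph dimension at most one is learnable from $\K$.
\item[(c)] $\omega<1$, and $\Delta_k<1$ for some finite $k$.
\item[(d)] $\kappa>0$.
\end{enumerate}
If $\Delta_k=1$ for all $k$, then some class of graph dimension one has $\Err_n(\cH,\K)=1$ for all $n$.
\end{theorem}

\begin{theorem}[Main theorem]\label{main}
There is an absolute constant $C$ such that the following hold for every $\Y$ and $\K$.
\begin{enumerate}
\item[(i)] If $\kappa>0$ and $\cH$ has graph dimension at most $d$, where $d\ge1$, then for all $n\ge2$,
\[
\Err_n(\cH,\K)\le\frac{Cd\log^4n}{\kappa n}.
\]
\item[(ii)] If $\kappa<\kappa'\le2$ and $d\ge C\log^2(4/\kappa')$, then some finite class of graph dimension at most $d$ satisfies, for all $n\ge1$,
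\[
\Err_n(\cH,\K)\ge\frac18\min\Big\{1,\ \frac{d}{C\kappa' n\log(4d/\kappa')}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $\kappa>0$, take $\kappa'=2\kappa$. Then for $d\ge C\log^2(2/\kappa)$, error $\varepsilon<1/8$ costs $\widetilde\Theta(d/(\kappa\varepsilon))$ soft labels in the worst case. The hidden factors are polylogarithmic in $d/(\kappa\varepsilon)$.

The proof rests on three lemmas. The first collects elementary facts. Let $I_k$ be the infimum of $I(Y;S)$ over tests whose prior is uniform on $k$ labels, with $I_k=\infty$ for $k>c$ and $0\cdot\infty=0$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(1)] Every test satisfies $g_j\le\min\{3,\ 5\cdot2^{-j}I(Y;S)\}$.
\item[(2)] If $\max\pi\le1/k_a$, then $g_j=\Pr(q(Y)\ge1/k_j)$ for $j<a$. Moreover, $I_{k_a}\ge\kappa2^a/10$.
\item[(3)] Take any finitely supported prior $\pi$, laws $W_y\in\K_y$, and $k\ge2$. If $\Lambda'$ consists of the $k-1$ heaviest labels of $\Lambda$ (all of them, if there are fewer), then $I([Y]_\Lambda;S)\ge I_k\,\pi(\Lambda\setminus\Lambda')$.
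\end{enumerate}
\end{lemma}

Parts (2) and (3) let a student shrink its lists from size $k_{a+1}$ to size $k_a$. Each such step costs fresh samples, and the number of steps grows with $c$. The next lemma removes that dependence. A \emph{configuration} on $x_1,\dots,x_n$ is a tuple $\theta=(Y_i,W_i)_{i\le n}$, where $Y_i=h(x_i)$ for some $h\in\cH$ and $W_i\in\K_{Y_i}$. Given $\theta$, the soft labels $S_i\sim W_i$ are independent.

\begin{lemma}\label{lists}
Under the assumptions of Theorem~\ref{main}(i), let $n\ge1000/\kappa$. Fix $x_1,\dots,x_n$ and a finitely supported prior on configurations. There are lists $\Lambda_i$ of size $2^{O(n^3)}$, with $\Lambda_i$ computed from $(S_l)_{l\ne i}$, such that
\[
\sum_{i=1}^n\Pr(Y_i\notin\Lambda_i)=O(d\log^4n/\kappa).
\]
\end{lemma}

The idea is that convex duality turns \eqref{kappa} into a budget of samples for each scale. Wherever the budget is too small to shrink a list, the soft label must have a chance of skipping to a lower scale. We collect these chances and use them in batches. A helper who knows the truth schedules the work, and we then remove the helper by trying all of its possible messages.

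\begin{lemma}\label{hard}
There is an absolute constant $C_1$ with the following property. Let $\kappa<\kappa'\le2$, and let $r\ge C_1\log(4/\kappa')$ be an integer. There is a finite class on a finite domain, of graph dimension $O(r\log(4r/\kappa'))$, and a prior on targets and teachers, under which every student with $\lfloor r/(2000\kappa')\rfloor$ uniformly drawn examples has expected error at least $1/4$.
\end{lemma}

Here the target is a sequence of random polynomials, and rarer labels encode the values of more of them. The gains bound what the soft labels reveal about every initial segment of the sequence.

\subsection{Customized soft labels}\label{lines}

The following teacher looks excellent but is not effective. Fix a large $p_0$. The labels are the nonvertical lines in the planes $\mathbb F_p^2$, over all primes $p\ge p_0$. The teacher picks a uniform point of the true line and outputs the uniform distribution on the $p$ nonvertical lines through that point.

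The support of this soft label always contains the truth, and it contains any given wrong label with probability at most $1/p$. In particular $\omega\le1/p_0$. Two independent soft labels identify the truth with probability $1-1/p$. The teacher is also very informative. Among any $k$ candidates, the expected number of wrong ones that survive is at most $\min\{k/p,p\}\le\sqrt k$, so $I_k\ge\log k-\log(1+\sqrt k)$.

However, under the uniform prior on the lines of $\mathbb F_p^2$, the posterior is uniform on $p$ labels. Letting $p\to\infty$ gives $\Delta_k=1$ for every $k$. By Theorem~\ref{char}, some class of graph dimension one has minimax error $1$ at every sample size.

\section{Adaptations to weakly-supervised learning}\label{wsl}

For finitely many labels, $\kappa$ can be estimated from ordinary mutual information.

\begin{corollary}\label{finite}
Let $c<\infty$ and $\beta=\min\{I_{k_a}/\log k_a:k_a\le c\}$. Then
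\[
\max\Big\{\frac{\beta}{12(1+\log\log c)},\ \frac{I_2}{4\log(4c)}\Big\}\le\kappa\le10\beta .
\]
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{basic}(2). Fix a test. Let $M_j$ be the mass of its $k_j-1$ heaviest labels, and let $J\le1+\log\log c$ be least with $k_J>c$. We have $\pi(B_j)\ge M_j-1/k_j$. Hence Lemma~\ref{basic}(3) gives $g_j\ge(\beta/2)(M_j-M_{j-1}-1/k_j)$ for $1\le j\le J$. Since $M_0\le1/2$, $M_J=1$ and $\sum_{j\ge1}1/k_j<1/3$, these $J$ gains sum to at least $\beta/12$. Next, let $j$ be least with $k_{j+1}\ge4c$. Then $\pi(B_j)\ge3/4$, so Lemma~\ref{basic}(3) with $k=2$ gives $g_j\ge I_2/(4\log(4c))$. Average both bounds over $\mu$.
\end{proof}

\subsection{Partial label learning}
Suppose that the bounds $\Delta$ and $\gamma$ of \cite{yuan} hold conditionally on each instance, for sets of a fixed size $k$. Then $\Delta_k\le\Delta$ and $\omega\le\Delta+\gamma$. So $\Delta+\gamma<1$ preserves the learnability of every class, even when $c=\infty$. Section~\ref{lines} shows that this fails for candidate sets of unbounded size, even with $\Delta=0$ and arbitrarily small $\gamma$.

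Suppose instead that $c<\infty$ and labels enter the candidate set independently: the true label with probability $1-\Delta$, and each other label with probability $\gamma$. For fixed $0<\gamma<1-\Delta<1$, every $I_k$ with $k\le c$ is at most the Kullback--Leibler divergence between these two Bernoulli laws, and $I_2$ is a positive constant. Hence $\kappa=\Theta(1/\log c)$.

\subsection{Learning with additive noise}
Let $c<\infty$, and add independent $N(0,\sigma^2)$ noise, $\sigma\ge1$, to each entry of the one-hot label. Comparing with pure noise gives $I_k\le(\log e)/(2\sigma^2)$ for $k\le c$, and Pinsker's inequality gives $I_2=\Omega(\sigma^{-2})$. Hence $\kappa=\Theta(1/(\sigma^2\log c))$.

\subsection{Learning with incomplete data}
Suppose that each soft label is shown with probability $p$ and is otherwise replaced by a blank. This multiplies both terms of every gain by $p$, so $\kappa$ becomes exactly $p\kappa$. For ground-truth labels, $g_0=H([Y]_{B_0})+\Pr(Y\notin B_0)\ge1$, so $\kappa=1$. Labeling a fraction $p$ of the data therefore has exchange rate exactly $p$.

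\section{Conclusion}
A teacher is effective for all learnable classes exactly when its soft labels separate labels and can be decoded into bounded lists. Its value in ground-truth labels is $\kappa$, up to logarithmic factors. These results concern realizable problems and place no limit on computation. The rate is a worst case over classes of a given graph dimension. Sharp rates in terms of the DS dimension, and for $d$ below $\log^2(1/\kappa)$, are not determined here.

\begin{thebibliography}{99}\small
\bibitem{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem{brukhim} N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem{cohen} A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.
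\bibitem{cour} T. Cour, B. Sapp, B. Taskar. Learning from partial labels. \emph{JMLR}, 2011.
\bibitem{daniely} A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR}, 2015.
\bibitem{gentile} C. Gentile, D. Helmbold. Improved lower bounds for learning from noisy examples: an information-theoretic approach. \emph{Information and Computation}, 2001.
\bibitem{hanneke} S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678.
\bibitem{hopkins} M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
\bibitem{hutton} C. Hutton, A. Melrod, H. Shao. PAC learning with query feedback. arXiv:2610.24332.
\bibitem{ill} R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
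\bibitem{liu} L.-P. Liu, T. Dietterich. Learnability of the superset label learning problem. \emph{ICML}, 2014.
\bibitem{natarajan} B. K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 1989.
\bibitem{pabbaraju} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
\bibitem{rooyen} B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. \emph{JMLR}, 2018.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Comm. ACM}, 1979.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{wang} K. Wang, Q. Ning, D. Roth. Learnability with indirect supervision signals. \emph{NeurIPS}, 2020.
\bibitem{wu} C. Wu, A. Grama, W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698.
\bibitem{wyner} A. Wyner. The wire-tap channel. \emph{Bell System Tech. J.}, 1975.
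\bibitem{yuan} H. Yuan, N. Xu, Y. Shi, X. Geng, Y. Rui. Learning from biased soft labels. arXiv:2302.08155.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following \emph{minimax principle} twice. A randomized rule that guesses a label from finitely many soft labels, or abstains, is a family $(\phi_y)_{y\in\Y}$ in $L^\infty$ with $\phi_y\ge0$ and $\sum_y\phi_y\le1$. These families form a compact convex set in the product of the weak$^*$ topologies. Each success probability is affine and continuous on this set. By the minimax theorem \cite{sion}, if every finitely supported prior admits a rule with success probability at least $p$, then a single rule has success probability at least $p$ in every case.

\subsection{Proof of Lemma \ref{basic}}

(1) The variable $[Y]_{B_j}$ takes at most $k_j^2$ values, so $g_j\le3$. Put $L=q(Y)/\pi(Y)$. Since $\E[1/L]\le1$ and $\ln u-1+1/u\ge\frac14\ln u$ for $u\ge2$,
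\[
I(Y;S)\ln2\ge\E[\ln L-1+1/L]\ge\tfrac14\ln k_j\cdot\Pr(L\ge k_j).
\]
The event in the second term of $g_j$ implies $L\ge k_j$. So that term is at most $4\cdot2^{-j}I(Y;S)$, and the first term is at most $2^{-j}I(Y;S)$.

(2) For $j<a$ the set $B_j$ is empty. This gives the formula, and shows that $g_j\le g_{a-1}$. By (1), every gain of the test is then at most $10\cdot2^{-a}I(Y;S)$, and so is $\kappa$.

(3) Start with the restriction of $\pi$ to $\Lambda$. While at least $k$ labels have positive mass, subtract the largest possible multiple of the uniform distribution on $k$ of them. The remainder is supported on at most $k-1$ labels, so the subtracted components have total mass at least $\pi(\Lambda\setminus\Lambda')$. Let $A$ name the component from which $Y$ is drawn, counting the remainder and $\Y\setminus\Lambda$ as two more components. Then $A$ is a randomized function of $[Y]_\Lambda$, so
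\[
I([Y]_\Lambda;S)\ge I([Y]_\Lambda;S\mid A)\ge I_k\,\pi(\Lambda\setminus\Lambda').\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lists}}

\textbf{Budgets.}
By Lemma~\ref{basic}(1), the sequences $(g_j(T))_j$ lie in the space $c_0$ of null sequences. Their convex hull has distance $\kappa$ from the origin. The Hahn--Banach theorem gives $\nu\in\ell_1$ of norm one with
\begin{equation}\label{dual}
\sum_j\nu_jg_j(T)\ge\kappa\quad\text{for every test }T.
\end{equation}
Gains are nonnegative, so we may take $\nu\ge0$. Put $F_j=\nu_0+\dots+\nu_j$ and $\bar\nu_a=\sum_{j\ge a}2^{a-j}\nu_j$. Then $\nu_a\le\bar\nu_a\le1$ and $\sum_a\bar\nu_a\le2$.

Let $j_0=\lceil\log n\rceil$. Choose $J>j_0$ such that at most $k_{J+1}$ labels occur under the prior. Greedily partition $\{j_0+1,\dots,J\}$ into $O(1/\kappa)$ intervals $[a,b]$, called \emph{blocks}. Each block is either \emph{light}, meaning that $\sum_{j=a}^b\bar\nu_j\le\kappa/40$, or a \emph{heavy} singleton with $\bar\nu_a>\kappa/40$.

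Let $V=\lceil\log(4/\kappa)\rceil$. A \emph{type} is a pair $\tau=(v,u)$, where $1\le v\le V$ and $u\in(0,F_J]$ is a multiple of $2^{-v}$. Its scale and its rate are
\[
j_\tau=\min\{j:F_j\ge u\},\qquad\rho_\tau=\frac{\kappa2^v}{8V}\le1.
\]
There are $O(1/\kappa)$ types, and $\sum_\tau1/\rho_\tau\le8V^2/\kappa$.

\medskip\noindent\emph{Claim.} Let $[a,b]$ be a block. Consider a test on at most $4k_{b+1}$ labels with $\max\pi\le1/k_a$. If the block is heavy, assume also that $\bar\nu_aI(Y;S)\le\kappa2^a/10$. Then some type $\tau$ has $j_\tau<a$ and $\Pr(q(Y)\ge1/k_{j_\tau})\ge2\rho_\tau$.

\medskip
We first check that $\sum_{j\ge a}\nu_jg_j\le\kappa/2$, using Lemma~\ref{basic}(1). For a heavy block the sum is at most $5\bar\nu_a2^{-a}I(Y;S)$. For a light block, $I(Y;S)\le2^{b+2}$, so the sum is at most $3\sum_{a\le j<b}\nu_j+20\bar\nu_b$. Both bounds are at most $\kappa/2$.

Now put $F=F_{a-1}$ and $G(u)=g_{\min\{j:F_j\ge u\}}$ for $0<u\le F$. By \eqref{dual}, $\int_0^FG\ge\kappa/2$. By Lemma~\ref{basic}(2), $G$ is nondecreasing and at most $1$. The range $u>F-2^{-V}$ contributes at most $\kappa/4$. So for some $1\le v\le V$, the positive part of $(F-2^{1-v},F-2^{-v}]$ contributes at least $\kappa/(4V)$. Let $u$ be the multiple of $2^{-v}$ in $(F-2^{-v},F]$. Then $u>0$ and $2^{-v}G(u)\ge\kappa/(4V)$. The type $(v,u)$ proves the claim.

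\medskip\noindent\textbf{A protocol with a helper.}
The student may \emph{open} an index $i$, which reveals $S_i$. A helper, who sees $\theta$ and the opened soft labels, sends messages. The transcript records the opened indices, their soft labels and the messages. Given $\theta$ and the transcript, the unopened soft labels remain independent with laws $W_i$. The student knows the prior and the helper's strategy, so it can compute posteriors.

Every unopened index holds either a list containing $Y_i$ or a ticket. A \emph{ticket of type $\tau$} is a map $\Omega_i$, known to the student, from soft labels to lists of size at most $n^2k_{j_\tau}$, such that
\[
W_i\{s:Y_i\in\Omega_i(s)\}\ge\rho_\tau .
\]
We describe two procedures. Each runs for $\lceil3\log n\rceil$ rounds on the set $U$ of unopened indices still waiting for it, and each round multiplies $\E|U|$ by at most $3/4$. The indices left over are then opened. Their expected number is at most one.

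\medskip\noindent\textbf{Shrinking in a block $[a,b]$.}
This procedure replaces each list of size at most $4k_{b+1}$ by a list of size at most $4k_a$, or by a ticket of scale below $a$.

If the block is heavy, a round begins as follows. Put $m=\lceil1000d\bar\nu_a/\kappa\rceil$. If $|U|\le m$, open all of $U$. Otherwise, order $U$ at random and open its first $l$ indices, with $l$ uniform in $\{0,\dots,m-1\}$. By \eqref{sauer}, the entropy of $(Y_i)_{i\in U}$ at the start of the round is at most $d\log(4nk_{a+1}+1)\le3d2^a$. Let $\iota_i$ be the mutual information between $Y_i$ and $S_i$ under the new posterior. By the chain rule, the average of $\iota_i$ over the unopened $i\in U$ has expectation at most $3d2^a/m$. Call $i$ \emph{regular} if $\bar\nu_a\iota_i\le\kappa2^a/80$. By Markov's inequality, the expected fraction of irregular indices is at most $1/2$. If the block is light, open nothing and call every index regular.

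For a regular $i$, let $P$ be the posterior of $(Y_i,W_i)$. The student proposes the list of labels with posterior probability above $1/(4k_a)$. Let $B$ be the set of pairs $(y,W)$ with $y$ outside this list. While $P(B)>1/4$, it repeats the following step.

By convexity of the sets $\K_y$, the law $P(\cdot\mid B)$ defines a test. Its prior has masses at most $1/k_a$. Its mutual information is at most
\[
4I(Y_i;S_i\mid\mathbf 1_B)\le4(\iota_i+1).
\]
Since $\kappa2^a\ge1000$, the Claim applies and supplies a type $\tau$. Let $\Omega(s)$ be the set of labels with posterior probability at least $1/k_{j_\tau}$ in this test. The mean of $W\{s:y\in\Omega(s)\}$ over $B$ is at least $2\rho_\tau$. So the pairs for which this quantity is at least $\rho_\tau$ have mass at least $\rho_\tau P(B)$. The student removes them from $B$.

There are at most $16V/\kappa\le n^2$ steps. For each type, the student proposes the union of the maps $\Omega$ of that type. With posterior probability at least $3/4$, the proposed list or one of the proposed tickets is valid. The helper names a valid proposal if there is one, and $i$ then leaves $U$. The round multiplies $\E|U|$ by at most $1/2+1/8$.

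\medskip\noindent\textbf{Cashing the tickets of type $\tau$.}
Put $\rho=\rho_\tau$ and $k=k_{\max\{j_\tau,j_0\}}$. Then $k\ge2^n$, so $n^2\le\sqrt k$. This procedure replaces each ticket of type $\tau$ by a list of size at most $k^2$. Let $m=\lceil d\log(n+1)\rceil+1$.

In a round, open the indices of $U$ in random order. If $Y_i\in\Omega_i(S_i)$, the helper declares $i$ \emph{lucky} with probability $\rho/W_i\{s:Y_i\in\Omega_i(s)\}$. Given $\theta$ and the earlier transcript, indices are thus lucky independently with probability exactly $\rho$. Stop when $U$ is exhausted, which ends the round, or when $m$ lucky indices have been found. In the latter case they form a uniform $m$-subset of $U$. By \eqref{sauer}, there are at most $(n+1)^d$ sets $\{i\in U:h(x_i)\ne Y_i\}$. So with probability at least $1/2$, every $h\in\cH$ that is correct on the lucky indices errs on at most half of $U$.

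For each realizable labeling of the lucky indices from their lists $\Omega_i(S_i)$, the student selects one consistent hypothesis. This gives a family $\F$ of size at most $(n^2k)^m\le k^{3m/2}$. Let $f\in\F$ correspond to the true labeling. The helper announces the set $U'$ of unopened $i\in U$ with $f(x_i)=Y_i$.

Call a label \emph{popular} at $i$ if more than $|\F|/k^2$ members of the current family take that value at $x_i$. While some unopened $i\in U'$ has an unpopular true label, the helper names such an index, it is opened, and the helper says whether $Y_i\in\Omega_i(S_i)$. If so, the student keeps only the members of $\F$ whose value at $x_i$ is an unpopular label in $\Omega_i(S_i)$. This preserves $f$ and multiplies $|\F|$ by at most $n^2k/k^2\le k^{-1/2}$. It therefore happens at most $3m$ times, while each opening causes it with probability at least $\rho$.

At the end, each unopened $i\in U'$ receives its list of popular labels and leaves $U$. This list contains $Y_i$ and has size at most $k^2$. The round opens at most $4m/\rho$ indices in expectation, and multiplies $\E|U|$ by at most $3/4$.

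\medskip\noindent\textbf{The schedule.}
Initially every index holds the list of all labels that occur under the prior. Visit the blocks from the top down. At $[a,b]$, first cash all types with $j_\tau\in[a,b]$, and then shrink all lists. After the last block, cash the remaining types. Every unopened index now holds a valid list of size at most $4k_{j_0+1}=2^{O(n)}$. Each type is cashed once, so the expected number of opened indices is
\[
O(\log n)\Big(\sum_a\frac{d\bar\nu_a}{\kappa}+\sum_\tau\frac{d\log n}{\rho_\tau}\Big)+O(1/\kappa)=O(d\log^4n/\kappa).
\]

\noindent\textbf{Removing the helper.}
There are $O(\kappa^{-1}\log n)$ rounds. Apart from its soft labels, each round is described by $O(n\log n)$ bits. So the student's computation is determined by the opened soft labels and a string of $O(n^3)$ bits. Run it with every such string. Discard the runs that open $i$, or that do not give $i$ a list of size at most $4k_{j_0+1}$. Let $\Lambda_i$ be the union of the lists given to $i$ by the other runs. It does not depend on $S_i$, has size $2^{O(n^3)}$, and contains $Y_i$ whenever the true run leaves $i$ unopened. \qed

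\subsection{Proof of Lemma \ref{hard}}

The construction combines polynomial secret sharing \cite{shamir} with random coding, in the spirit of the wiretap channel \cite{wyner}. Fix $\mu$ with $\E_\mu g_j\le\kappa'$ for all $j$. Put $n=\lfloor r/(2000\kappa')\rfloor$ and $N=1000(n+r)^2$. Choose a prime $Q\in[1000N,2000N]$ and a domain $\X\subset\mathbb F_Q$ of size $N$. We take $C_1\ge4000$.

\medskip\noindent\textbf{The class.}
In a test, define the \emph{depth} of a label as $m(y)=\max\{100,\lfloor\log_Q(1/\pi(y))\rfloor-2\}$. Then
\begin{equation}\label{depth}
\pi(y)>Q^{-m(y)-3},\qquad\text{and}\qquad\pi(y)\le Q^{-m(y)-2}\ \text{ if }m(y)>100.
\end{equation}
Write $\bar\pi(t)$ and $\bar q(t)$ for the prior and posterior mass of the labels of depth at least $t$. These are tail functions, so each of $\bar\pi(m(Y))$ and $\bar q(m(Y))$ is below $1/Q$ with probability at most $1/Q$. Let $M$ be the largest depth in any test of $\mu$.

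Give each $x\in\X$ an independent test from $\mu$ and a $Q$-ary tree of depth $M$. Independently, each node at depth $t$ receives at most one mark: a label $y$ of depth $t$ is chosen with probability $\pi(y)/\bar\pi(t)$. The first mark on any fixed path then has law $\pi$.

A \emph{secret} $z=(z_1,\dots,z_M)$ is a sequence of polynomials over $\mathbb F_Q$ of degree less than $r$. Let $h_z(x)$ be the first mark on the path $(z_1(x),\dots,z_M(x))$ in the tree of $x$. The teacher at $x$ uses the law that the test of $x$ assigns to $h_z(x)$.

Call $z$ \emph{good} if, for every $x$, the label $h_z(x)$ has depth $100$ or marks only one node in the tree of $x$. Given $h_z(x)=y$ with $m(y)>100$, the expected number of other nodes marked $y$ is at most $Q^{-2}/\bar\pi(m(y))$, by \eqref{depth}. Hence a fixed $z$ fails to be good with probability at most $2N/Q\le0.002$. Let $\cH=\{h_z:z\text{ good}\}$.

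Consider a shattered set of pairs $(x,y)$. Their instances are distinct. Whether $h_z(x)=y$ depends only on $z_1,\dots,z_{m(y)}$. So at most $100r\log Q$ of the pairs have depth $100$. Suppose that $r+1$ pairs have larger depth, and let $t$ be the least of their depths. Two good secrets that both match the $r$ deepest pairs pass through the same nodes at $r$ distinct instances. They therefore share $z_1,\dots,z_t$, and both or neither match the remaining pair. This contradicts shattering. The graph dimension is thus at most $r+100r\log Q=O(r\log(4r/\kappa'))$.

\medskip\noindent\textbf{A typical sample.}
Draw $z$ uniformly from all secrets, and reveal all tests and trees to the student. Condition on distinct training instances $x_1,\dots,x_n$. The triples consisting of the test at $x_i$, the label $Y_i=h_z(x_i)$ and $S_i$ are i.i.d. Write $\pi_i,q_i$ for the prior and posterior in the $i$th test, and put $m_i=m(Y_i)$. Define
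\[
L_i(t)=\begin{cases}q_i(Y_i)/\pi_i(Y_i),&m_i\le t,\\ \bar q_i(t+1)/\bar\pi_i(t+1),&m_i>t.\end{cases}
\]
We show that, with probability at least $0.98$, the following hold for all integers $t\ge100$:
\begin{enumerate}
\item[(A)] $1/Q\le L_i(t)\le Q$ whenever $m_i>t$;
\item[(B)] $\prod_iL_i(t)\le Q^{rt/16}$;
\item[(C)] at most $r/4$ indices satisfy both $m_i>t$ and $q_i(Y_i)>Q^{-t/4}$.
\end{enumerate}
Property (A) fails with probability at most $2n/Q$. Together with \eqref{depth}, it implies $L_i(t)\le Q^{2t}$ for all $i$ and $t$.

For (B), first fix $t$ and put $\alpha=1/(2t\ln Q)$. In a test, let $Z=[Y]_{\{y:m(y)\le t\}}$. Then $L(t)$ is the density of $(Z,S)$ relative to the product of its marginals. Take the least $j$ with $k_{j+1}\ge Q^{t+3}$. By \eqref{depth}, $Z$ is a function of $[Y]_{B_j}$, so $\E_\mu I(Z;S)\ln2\le\kappa'\ln k_j\le\kappa'/\alpha$. For $u\ge0$,
\[
u^{1+\alpha}\,\mathbf 1\{u\le e^{1/\alpha}\}\le1+(1+\alpha)(u-1)+2e\alpha(u\ln u-u+1).
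\]
Indeed, both sides have the same value and slope at $1$, the right side has the larger second derivative on $(0,e^{1/\alpha})$, and it is positive beyond that interval. Integrating against the product of the marginals gives
\[
\E\big[L_i(t)^\alpha\,\mathbf 1\{L_i(t)\le Q^{2t}\}\big]\le1+2e\kappa'\le e^{6\kappa'}.
\]
So for any fixed set of indices, the probability that (A) holds and the product of their $L_i(t)$ exceeds $Q^{rt/64}$ is at most $e^{6\kappa'n-r/128}\le e^{-r/256}$.

Apply this to all indices for $t=100,\dots,100+n$. For each $l$, apply it also to the indices $i\ne l$ at $t=m_l$, conditionally on $m_l$. Suppose that (A) holds and none of these $2n+1$ events occurs. At each of these values $t'$, the full product is at most $Q^{rt'/64+2t'}$. Any other $t$ exceeds $n$; compare it with the largest such $t'<t$. Only the factors with $m_i>t$ change, each by a factor of at most $Q^2$. So the product is at most $Q^{rt/64+4t}\le Q^{rt/16}$, which is (B).

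For (C), fix $t$ and choose $j$ with $Q^{t/4}\le k_j<Q^{t/2}$. By \eqref{depth}, a counted index satisfies the event in the second term of $g_j$. This has probability at most $\kappa'$. If the count at $t$ is positive, it does not decrease when $t$ is raised to $\min\{m_i:m_i>t\}-1$. So it suffices to consider $t=m_l-1$ for each $l$. Given $m_l$, the count among $i\ne l$ exceeds $r/4-1$ with probability at most $e^{2n\kappa'-r/4+1}\le e^{-r/256}$.

The total failure probability is at most $2n/Q+(3n+1)e^{-r/256}$, which is at most $0.02$ for large $C_1$.

\medskip\noindent\textbf{The first polynomials stay hidden.}
The likelihood of a secret $w$, relative to the product of the marginal laws of the $S_i$ in their tests, is
\[
\mathcal L(w)=\prod_i\frac{q_i(h_w(x_i))}{\pi_i(h_w(x_i))}.
\]
Let $\E_w$ denote the uniform average. The posterior mass of the secrets that share their first $100$ polynomials with $z$ is
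\begin{equation}\label{ratio}
\frac{\E_w[\mathcal L(w)\,\mathbf 1\{w_{\le100}=z_{\le100}\}]}{\E_w\mathcal L(w)}.
\end{equation}
Given the tests and trees, the denominator is the density of the data relative to a probability measure. So it is below $0.01$ with probability at most $0.01$.

For the numerator, condition on $z$ and the $n$ triples, assume (A)--(C), and average over the marks. Let $t_i$ be the length of the common part of the paths of $w$ and $z$ at $x_i$. If $t_i\ge m_i$, then $h_w(x_i)=Y_i$. Otherwise $h_w(x_i)$ has law $\pi_i$ conditioned on depth greater than $t_i$. The trees are independent, so the conditional mean of $\mathcal L(w)$ is $\prod_iL_i(t_i)$.

Consider the secrets $w$ that share exactly their first $t$ polynomials with $z$, where $100\le t<M$. They have mass at most $Q^{-rt}$. Fix $w_{t+1}\ne z_{t+1}$. The set $R=\{i:w_{t+1}(x_i)=z_{t+1}(x_i)\}$ has fewer than $r$ elements, and $t_i=t$ outside $R$. On $R$, the values of the later polynomials of $w$ are independent and uniform. So the $t_i$, $i\in R$, are independent. If $m_i\le t$, then $L_i(t_i)=L_i(t)$. If $i\in R$ and $m_i>t$, then (A) and \eqref{depth} give
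\[
\frac{\E L_i(t_i)}{L_i(t)}\le Q\Big(Q+Q^{-(m_i-t-1)}q_i(Y_i)Q^{m_i+3}\Big)=Q^2+q_i(Y_i)Q^{t+5}.
\]
This is at most $Q^{3t/4+6}$, with an extra factor $Q^{t/4}$ for the indices counted in (C). By (B), these secrets contribute at most
\[
Q^{-rt}\cdot Q^{rt/16}\cdot Q^{r(3t/4+6)}\cdot Q^{rt/16}=Q^{r(6-t/8)}\le Q^{-rt/16}.
\]
By (B), the same final bound holds for $w=z$, with $t=M$. The sum over $t\ge100$ is below $10^{-5}$. Hence \eqref{ratio} has expectation at most $0.02+0.01+0.001$.

\medskip\noindent\textbf{Prediction.}
Draw $w$ from the posterior, and draw $x_0$ uniformly from outside the training set. The test and tree at $x_0$ are independent of $(z,w)$. If $w_{\le100}\ne z_{\le100}$, the two paths at $x_0$ have separated by depth $100$, except with probability at most $r/(N-n)\le0.001$. Their labels are then independent draws from a prior with masses at most $1/2$. So $\Pr(h_w(x_0)=h_z(x_0))\le0.54$.

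Given all that the student sees, these two labels are i.i.d. By Jensen's inequality, no prediction is correct with probability above $\sqrt{0.54}<0.735$. The $n+1$ instances fail to be distinct with probability at most $0.001$, and $z$ fails to be good with probability at most $0.002$. Therefore, for some choice of tests and trees, the Bayes error under a uniformly chosen good secret is at least $1/4$. \qed

\subsection{Proof of Theorem \ref{main}}

(i) The error is nonincreasing in the sample size and at most one. So it suffices to treat $2n-1$ examples, where $n$ exceeds both $1000/\kappa$ and a large constant. Fix $x_1,\dots,x_{2n}$ and a finitely supported prior on configurations. Present the indices in uniformly random order, the last being the one to predict.

For each index $i$ outside the first $n-1$ positions, apply Lemma~\ref{lists} to the set consisting of $i$ and those $n-1$ indices. This gives lists $\Lambda_i$ of size at most $k_A$, where $A=O(\log n)$. By symmetry, the list of the last index misses its label with probability $O(d\log^4n/(\kappa n))$.

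Put $m=\lfloor n/A\rfloor$. For $a=A-1,\dots,0$, we shrink the lists from size $k_{a+1}$ to size $k_a-1$. Let $D$ denote the indices and soft labels used so far, and put $Z_i=[Y_i]_{\Lambda_i}$ for unused $i$. Let $D_l$ extend $D$ by the next $l$ positions, and let $i_l$ be the index that follows them. The chain rule and \eqref{sauer} give
\[
\sum_{l=0}^{m-1}I(Z_{i_l};S_{i_l}\mid D_l,i_l)\le H\big((Z_i)_i\mid D\big)\le d\log(2nk_{a+1}+1)=O(d2^a\log n).
\]
Fix an $l$ with the smallest term. Given $D_l$ and $\theta$, both $i_l$ and the last index are uniform among the unused indices. So this term is unchanged if $i_l$ is replaced by the last index. Keep the $k_a-1$ most probable labels of each list given $D_l$. By Lemma~\ref{basic}(2) and (3), this discards the label of the last index with probability $O(d\log n/(\kappa m))$.

After $A$ stages the lists have size at most one, and the total error is $O(d\log^4n/(\kappa n))$. By the minimax principle, one rule has this error for every configuration on $x_1,\dots,x_{2n}$. Finally, given the multiset of the training instances and the new instance, their order is uniform once ties are broken at random. The student applies the rule for that multiset.

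(ii) Apply Lemma~\ref{hard} with $r=\lfloor d/(C_2\log(4d/\kappa'))\rfloor$. For a large constant $C_2$ the graph dimension is at most $d$, and for large $C$ we have $r\ge C_1\log(4/\kappa')$. Let $n_0=\lfloor r/(2000\kappa')\rfloor\ge1$. Add an instance on which all hypotheses agree and all teachers use the same law. Give it mass $1-p$, where $p=\min\{1,n_0/(2n)\}$. With probability at least $1/2$, at most $n_0$ examples fall in the original domain. So the Bayes error is at least $p/8$. \qed

\subsection{Proof of Theorem \ref{char}}

Choosing a random member of a list shows that $1-\Delta_1\ge(1-\Delta_k)/k$. So some $\Delta_k$ is below $1$ exactly when $\Delta_1<1$. Classes of finite graph dimension are learnable from true labels, so (a) implies (b). By Theorem~\ref{main}(i), (d) implies (b).

\medskip\noindent\textbf{(b) implies (c).}
If $\omega=1$, there are distinct labels with laws arbitrarily close in total variation. The class of all functions on a single instance then has $\Err_n\ge1/2$ for all $n$, and it has graph dimension one.

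Suppose that $\Delta_1=1$. By the minimax principle, for each $\delta>0$ there is a test with $\E\max_yq(y)\le\delta$, and hence with $\max\pi\le\delta$. We use the leftover hash argument \cite{ill}. Let $\pi'$ be a distribution on a finite set $A'$, and draw the values $f(y)$ independently from $\pi'$. For each $S$, the Cauchy--Schwarz inequality gives
\[
\E_f\sum_{a\in A'}\big|q(f^{-1}(a))-\pi'(a)\big|\le\sum_{a\in A'}\sqrt{\pi'(a)\textstyle\sum_yq(y)^2}\le\sqrt{|A'|\max q}.
\]
So for some $f$, the law of $(f(Y),S)$ is within $\sqrt{|A'|\delta}$ in total variation of the product of $\pi'$ and the law of $S$.

Start from a point mass $\pi_0$ on a singleton $A_0$. Taking $\delta$ small enough at each step, we obtain tests $(Y_t,S_t)$ with priors $\pi_t$ and supports $A_t$, and surjections $f_t:A_t\to A_{t-1}$, with two properties. First, $|A_{t-1}|\max\pi_t\le2^{-t}$. Second, the law of $(f_t(Y_t),S_t)$ is within $2^{-t}$ of the product of $\pi_{t-1}$ and the law of $S_t$. On $\X=\{1,2,\dots\}$, let
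\[
\cH=\{h:h(t)\in A_t\text{ and }h(t)=f_{t+1}(h(t+1))\text{ for all }t\}.
\]
The label at an instance determines all earlier labels, so the graph dimension is one.

Use the uniform distribution on $\{1,\dots,N\}$. Draw $Y_N\sim\pi_N$, put $Y_{t-1}=f_t(Y_t)$, and extend this to a member of $\cH$. At $t$, the teacher uses the laws of the $t$th test. By downward induction, the law of $(Y_t,S_{t+1},\dots,S_N)$ is within $\sum_{u>t}2^{-u}=2^{-t}$ of a product law with first marginal $\pi_t$. The soft labels at earlier instances are generated from $Y_{t-1}$, which takes $|A_{t-1}|$ values. So a student given one soft label at every instance other than $t$ guesses $Y_t$ with probability at most $2^{-t}+|A_{t-1}|\max\pi_t\le2^{1-t}$. Allowing for repeated instances, its accuracy from $n$ examples is at most $(2+(n+1)^2)/N$. Letting $N\to\infty$ gives $\Err_n=1$. This also proves the last assertion of the theorem.

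\medskip\noindent\textbf{(c) implies (a).}
We build a finite cover from subsamples, as in \cite{hopkins}, and then run a Le Cam--Birg\'e tournament \cite{birge,wu}. Fix $\eta>0$. Suppose that $m$ true labels suffice to learn $\cH$ to error $\eta$ with probability $1-\eta$.

Since $\Delta_1<1$, some guess $\hat Y$ from a soft label is correct with probability at least $\rho>0$ at every instance. For the analysis, thin the correct guesses so that each example is retained with probability exactly $\rho$, whatever its instance. The retained examples are i.i.d.\ from the original distribution and correctly labeled. Among $n_1=\lceil m/(\rho\eta)\rceil$ examples, at least $m$ are retained with probability at least $1-\eta$. Run the learner on every length-$m$ subsequence of the pairs $(X_i,\hat Y_i)$. This gives a family $\F$ of at most $2^{n_1}$ classifiers. With probability at least $1-2\eta$, it contains some $f^*$ of error at most $\eta$.

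For $y\ne y'$, the convex sets $\K_y$ and $\K_{y'}$ have $L^1$ distance at least $2(1-\omega)$. Put $b=(1-\omega)/2$. By the Hahn--Banach theorem, there are functions $\phi_{y,y'}=-\phi_{y',y}$ with values in $[-1,1]$ such that $\E_W\phi_{y,y'}\ge b$ for all $W\in\K_y$. Set $\phi_{y,y}=0$ and $\Psi(f,f')=\E\,\phi_{f(X),f'(X)}(S)$. Then
\[
\Psi(f^*,f)\ge b\Pr(f(X)\ne h^*(X))-2\eta\quad\text{for all }f.
\]
With $O((n_1+\log(1/\eta))/\eta^2)$ fresh examples, all empirical values $\hat\Psi$ on $\F\times\F$ are within $\eta$ of $\Psi$ with probability at least $1-\eta$. Output an $\hat f\in\F$ that minimizes $\max_{f\in\F}\hat\Psi(f,\hat f)$. By antisymmetry, $f^*$ achieves at most $3\eta$. Thus $\Psi(f^*,\hat f)\le4\eta$, and $\hat f$ has error at most $6\eta/b$. The expected error is at most $3\eta+6\eta/b$.

\medskip\noindent\textbf{(c) implies (d).}
For graph dimension at most $d$ and fixed $\eta$, empirical risk minimization allows $m=O(d)$ \cite{daniely}. So the preceding argument reaches error $1/16$ with at most $C_\K d$ examples, where $C_\K$ depends only on $\K$. If $\kappa=0$, apply Theorem~\ref{main}(ii) with $\kappa'=1/d$ and $d$ large. It gives such a class with error at least $1/8$ after $C_\K d$ examples, a contradiction. \qed

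\end{document}
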